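\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Spike Detection and Recovery in Gaussian Streams:\\ Memory and Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-pass algorithms that must detect, or recover, a rank-one spike of strength $\lambda$ in the covariance of a $d$-dimensional Gaussian stream. An algorithm that stores the sample covariance sees the spike after about $d/\lambda^2$ samples. The known algorithms with small memory, such as Oja's, use a factor of order $\log d$ more. Whether this factor is due to those algorithms or to the memory constraint itself has remained open.

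We prove that it is due to the memory constraint, and we compute it. With $d^{1+\gamma+o(1)}$ bits of memory, $0\le\gamma<1$, recovery has a sharp threshold at $(1-\gamma)\,d\ln d/\lambda^2$ samples. Below it every algorithm returns a vector asymptotically orthogonal to the spike, and above it a variant of Oja's algorithm finds the spike. With nearly linear memory, detection has a sharp threshold at exactly half as many samples. The lower bounds place no restriction on the update rule or on the running time.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) of a stream, that is, finding the direction of largest variance from samples that are read only once, is well understood when memory is plentiful. The standard test case is the spiked model~\cite{Johnstone}, where the samples are Gaussian with covariance $I+\lambda vv^\top$. Once their number exceeds $d/\lambda^2$ by a constant factor, the top eigenvalue of the sample covariance reveals the spike and the top eigenvector correlates with $v$~\cite{BBP,Paul}. Storing that matrix, however, takes order $d^2$ numbers.

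The usual remedy is to keep one or a few vectors and update them as the samples arrive, as in Oja's rule~\cite{Oja,Jain,AllenZhu} and in the block power method~\cite{Mitliagkas,HardtPrice}. The guarantees for these methods require order $d\log d$ samples. For online gradient descent the logarithm is known to be real, since the iterate has to escape from a random starting point~\cite{BGJ}. A logarithmic number of steps is also necessary for algorithms that access a spiked Wigner matrix only through matrix-vector products~\cite{SAR}. Neither result constrains an algorithm that may store arbitrary functions of the data.

Lower bounds for arbitrary algorithms with limited memory are available in other settings. They concern a single correlated pair of coordinates~\cite{DaganShamir}, sparse spikes~\cite{Garg}, tensor models~\cite{DudejaHsu}, regression to high precision~\cite{SSV}, and PCA of worst-case data~\cite{PriceXun,Kacham}. To our knowledge, none of them excludes an algorithm that finds a dense Gaussian spike from $O(d)$ samples with nearly linear memory. It has thus remained open whether the logarithm in streaming PCA can be removed.

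We show that it cannot, and we call this phenomenon \emph{logarithmic loss}. In Section~\ref{sec:theory} we prove that, for every $\varepsilon>0$, the estimate $\widehat v$ of any one-pass algorithm with $s\ge d$ bits of memory and $n$ samples satisfies
\[
\E\ip{\widehat v}{v}^2\le C\,\frac{s}{d^2}\,\exp\Big((1+\varepsilon)\frac{\lambda^2 n}{d}\Big).
\]
Hence recovery from $O(d)$ samples requires $\Omega(d^2)$ bits, and recovery with $d^{1+\gamma}$ bits requires $(1-\gamma-o(1))\,d\ln d/\lambda^2$ samples. We also prove that merely detecting the spike requires $(\frac12-\gamma-o(1))\,d\ln d/\lambda^2$ samples. The algorithms of Section~\ref{sec:algorithms} attain the recovery bound, with its constant, for every $\gamma\in[0,1)$, and they attain the detection bound for $\gamma=0$.

\section{Reading a Stream with Limited Memory}

\subsection{The Spike Model}

Fix $\lambda>0$. For a unit vector $v\in\R^d$ let
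\[
P_v=\mathcal N(0,I+\lambda vv^\top),\qquad Q_0=\mathcal N\big(0,(1+\lambda/d)I\big),\qquad Q=\mathcal N(0,I).
\]
The stream consists of independent samples $x_1,\dots,x_n$. In the \emph{recovery} problem they are drawn from $P_v$, and the goal is a unit vector $\widehat v$ with large overlap $\ip{\widehat v}{v}^2$. In the \emph{detection} problem they are drawn either from $Q_0$ or from some $P_v$, and the goal is to tell which.

The null $Q_0$ has the same total variance as $P_v$. Without this normalization a running sum of the $|x_i|^2$ would solve the problem while ignoring the shape of the covariance. The law $Q$ serves only as a reference measure.

We write $\sigma$ for the uniform law on the unit sphere. In the lower bounds $v\sim\sigma$, so they also hold for the worst $v$.

\subsection{The Class of Algorithms}

A \emph{one-pass algorithm with $s$ bits} has states $M_i\in\{0,1\}^s$ and updates $M_i=F_i(M_{i-1},x_i,\omega)$. Here $\omega$ is a random seed, independent of $v$ and of the stream, which also determines $M_0$. The output is a function of $(M_n,\omega)$. All these maps are arbitrary measurable functions and may depend on $\lambda$, $d$ and $n$. The seed is not charged to the memory, and we always take $s\ge d$. Our bounds on algorithms are uniform in $\omega$, so we fix $\omega$ when proving them.

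Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\lambda$ and on the parameter $\varepsilon$ or $\beta$ of the statement at hand, and $d$ is large in terms of the same parameters. We denote by $\|\cdot\|$ and $\|\cdot\|_F$ the operator and Frobenius norms. The R\'enyi divergence of order $\alpha>1$ is $D_\alpha(P\|R)=\frac1{\alpha-1}\ln\E_R(dP/dR)^\alpha$. It is nondecreasing in $\alpha$, it dominates $\KL(P\|R)$, and it obeys the data-processing inequality.

\section{Theoretical Analysis}\label{sec:theory}

The analysis has three parts. We show that: \emph{i}) a summary of $s$ bits of a block of $cd$ samples carries only $O(s/d)$ information about $v$; \emph{ii}) information already in memory grows at a relative rate of essentially $\lambda^2/d$ per sample at most; and \emph{iii}) recovery needs information of order $d$, while detection needs about $\sqrt d$.

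We rely on the following standard results.
\begin{itemize}
\item[(F1)] \emph{Concentration}~\cite{Ledoux,DS}. Let $\nu$ be a standard Gaussian measure and $B^r$ the closed $r$-neighborhood of a set $B$. Then $\nu(B)(1-\nu(B^r))\le e^{-r^2/4}$, and $\E_\nu e^{q(H-\E_\nu H)}\le e^{q^2/2}$ for every $1$-Lipschitz $H$ and real $q$. For an $m\times m'$ standard Gaussian matrix with $m'\le m$, the probability of a singular value above $\sqrt m+\sqrt{m'}+t$ is at most $e^{-t^2/2}$, and so is the probability of one below $\sqrt m-\sqrt{m'}-t$. On the sphere, $\sigma(|v_1|>t)\le2e^{-dt^2/2}$.
\item[(F2)] \emph{Strassen's theorem}~\cite{Strassen}. If $\mu(B)\le\nu(B^r)+p$ for all closed $B$, then $\mu$ and $\nu$ have a coupling under which the distance exceeds $r$ with probability at most $p$.
\item[(F3)] \emph{Brascamp--Lieb inequality}~\cite{BL}. If a density $e^{-U}$ on an open convex set has $\nabla^2U\succeq\kappa I$, then $\mathrm{var}(f)\le\kappa^{-1}\E|\nabla f|^2$.
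\item[(F4)] \emph{Transport inequality on the sphere}, in dual form~\cite{OV,BG}. For every continuous $b$,
\[
\E_{v'\sim\sigma}\exp\Big(\min_v\Big[b(v)+\tfrac{d-2}{2}|v-v'|^2\Big]\Big)\le\exp(\E_\sigma b).
\]
\end{itemize}
We also use that, for a symmetric matrix $B$, a law $\mu$ on the sphere and $\xi\sim Q$,
\begin{equation}\label{eq:dv}
d\,\E_\mu[v^\top Bv]\le\KL(\mu\|\sigma)+\ln\E_\sigma e^{d\,v^\top Bv}\le\KL(\mu\|\sigma)+\ln\E e^{\xi^\top B\xi}.
\end{equation}
The first step is the Donsker--Varadhan inequality. The second is Jensen's inequality, since $|\xi|^2$ has mean $d$ and is independent of $\xi/|\xi|$.

\subsection{Information in One Block}

For a statistic $M$ of the samples, let $P_v^M$ and $Q^M$ be its laws when the samples come from $P_v$ and from $Q$. We measure what $M$ knows about the spike as follows.

\begin{definition}
The \textnormal{information moment} of order $\rho>0$ of a finite-valued statistic $M$ is
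\[
\Phi(M;\rho)=\E_{v\sim\sigma}\sum_aQ^M(a)\Big(\frac{P_v^M(a)}{Q^M(a)}\Big)^{1+\rho},
\]
where the sum runs over the values with $Q^M(a)>0$.
\end{definition}

Thus $\rho^{-1}\ln\Phi(M;\rho)$ is the R\'enyi divergence of order $1+\rho$ between the joint law of $(v,M)$ and $\sigma\otimes Q^M$. In particular $\Phi\ge1$, $\Phi$ is nondecreasing in $\rho$, and processing $M$ cannot increase it.

\begin{proposition}\label{prop:block}
Let $1<\beta<1+1/\lambda$. There are $c,C$ such that every statistic $\pi$ of $k\le cd$ samples with at most $2^s$ values satisfies
\[
\Phi(\pi;\beta-1)\le e^{Cs/d}.
\]
\end{proposition}

\begin{proof}
Arrange the samples as the rows of $X\in\R^{k\times d}$. In this proof $X$ is standard Gaussian. With $\theta=\lambda/(1+\lambda)$, the likelihood ratio of the block is
\[
\ell_X(v)=(1+\lambda)^{-k/2}e^{\theta|Xv|^2/2},\qquad\text{and we set }Z(X)=\E_\sigma\ell_X.
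\]
Since $\beta\theta<1$, we can fix $\beta'\in(\beta,1/\theta)$ and $\delta\in(0,1)$ with $\beta\theta(1+\delta)^2\le1-\delta$. Take $c\le\delta^2/16$. By (F1), the convex set $\Omega=\{X:\|X\|\le(1+\delta)\sqrt d\}$ has probability at least $1-e^{-\delta^2d/4}$.

\emph{Step 1: a coupling.} Let $\nu$ be the law of $X$. Consider a value $a$ of $\pi$ having probability at least $e^{-s-d}$, and let $\mu_a$ be the law of $X$ given $\pi=a$. If $\mu_a(B)>e^{-d}$, then $\nu(B)\ge e^{-s-2d}$, and (F1) with $r=4\sqrt s$ gives $\nu(B^r)\ge1-e^{-d}$. So (F2) applies to $\mu_a$ and $\nu$ with $p=e^{-d}$. The remaining values of $\pi$ have total probability at most $e^{-d}$, and for them we use any coupling.

We obtain a standard Gaussian matrix $G$, \emph{independent of $\pi(X)$}, such that the event
\[
\mathcal E=\{X\in\Omega,\ G\in\Omega,\ \|X-G\|_F^2\le16s\}
\]
fails with probability at most $4e^{-\delta^2d/4}$. We have $\E\ell_X(v)^{\beta'}\le(1-\beta'\theta)^{-k/2}$. Hence, if $c$ is small enough, H\"older's inequality gives for every $v$
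\begin{equation}\label{eq:bad}
\E\big[\ell_X(v)^\beta\one_{\mathcal E^c}\big]\le(1-\beta'\theta)^{-k/2}\big(4e^{-\delta^2d/4}\big)^{1-\beta/\beta'}\le2^{-\beta}.
\end{equation}

\emph{Step 2: comparing two likelihoods.} Fix $X,G\in\Omega$. For $t\in[0,\beta]$ put
\[
A=\theta(X^\top X-G^\top G),\qquad B_t=\theta G^\top G+tA,\qquad\psi(t)=\ln\E_\sigma\big[\ell_X^t\ell_G^{1-t}\big].
\]
Then $B_t\preceq(1-\delta)dI$, and $\psi(t)$ equals $\ln\E_\sigma e^{v^\top B_tv/2}$ up to an additive constant. Let $w$ be the projection of $v$ on a subspace of dimension $2k$ that contains the rows of $X$ and $G$. Under $\sigma$ tilted by $e^{v^\top B_tv/2}$, the density of $w$ on the unit ball is proportional to
\[
(1-|w|^2)^{(d-2k-2)/2}\,e^{w^\top B_tw/2}.
\]
This density is even. It satisfies (F3) with $\kappa=\delta d/2$, because $d-2k-2-(1-\delta)d\ge\delta d/2$. Therefore $\E ww^\top\preceq I/\kappa$ and
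\[
\psi''(t)=\mathrm{var}(w^\top Aw/2)\le\kappa^{-1}\E|Aw|^2\le\kappa^{-2}\|A\|_F^2\le C\|X-G\|_F^2/d,
\]
where we used $\|A\|_F\le(\|X\|+\|G\|)\|X-G\|_F$. Since $\psi(\beta)\le\beta\psi(1)+(1-\beta)\psi(0)+\frac12\beta(\beta-1)\sup\psi''$, on $\mathcal E$ we have
\begin{equation}\label{eq:compare}
\E_\sigma\big[\ell_X^\beta\ell_G^{1-\beta}\big]\le Z(X)^\beta Z(G)^{1-\beta}e^{Cs/d}.
\end{equation}

\emph{Step 3: moments of $Z$.} For $X\in\Omega$ we have $\nabla\ln Z(X)=\theta X\,\E ww^\top$, the expectation being under the tilt with $t=1$. Its Frobenius norm is at most $\|X\|_F/\kappa\le4\sqrt{k/d}/\delta\le1$. So $\ln Z$ agrees on $\Omega$ with a globally $1$-Lipschitz function $H$.

By \eqref{eq:bad} and $\E Z=1$, we have $\frac12\le\E[e^H\one_\Omega]\le1$. The lower bound and (F1) give $\E H\ge-3$. The upper bound gives $\E H\le3$, because $\Omega\cap\{H\ge\E H-2\}$ has probability at least $\frac12$. Hence $\E[Z^q\one_\Omega]\le e^{3|q|+q^2/2}$ for all real $q$. By the Cauchy--Schwarz inequality,
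\begin{equation}\label{eq:Z}
\E\big[Z(X)^\beta Z(G)^{1-\beta}\one_{\mathcal E}\big]\le C.
\end{equation}

\emph{Step 4: conclusion.} The likelihood ratio of $\pi$ is $\E[\ell_X(v)\mid\pi]$. Independence gives $\E[\ell_G(v)\mid\pi]=1$, so H\"older's inequality yields
\[
\E[\ell_X\one_{\mathcal E}\mid\pi]^\beta\le\E\big[\ell_X^\beta\ell_G^{1-\beta}\one_{\mathcal E}\mid\pi\big].
\]
Treating $\mathcal E^c$ by Jensen's inequality, we get
\[
\Phi(\pi;\beta-1)\le2^{\beta-1}\,\E_\sigma\E\big[\ell_X^\beta\ell_G^{1-\beta}\one_{\mathcal E}+\ell_X^\beta\one_{\mathcal E^c}\big].
\]
The claim follows from \eqref{eq:bad}, \eqref{eq:compare}, \eqref{eq:Z} and $s\ge d$.
\end{proof}

\subsection{Information Growth}

Proposition~\ref{prop:block} is an average over all spikes. An algorithm that already knows something about $v$ can tailor its next summary to the likely ones. The next proposition limits the gain from doing so, with the sharp constant.

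\begin{proposition}\label{prop:exp}
For $\varepsilon\in(0,1)$ there are $c$, $C$ and $\rho_0\in(0,\varepsilon]$ with the following property. Let $k=\lfloor cd\rfloor$ and $\tau=(1+\varepsilon)\lambda^2k/d$. For every statistic $\pi$ of $k$ samples with at most $2^s$ values, and every $\rho\in(0,\rho_0]$,
\[
\E_{v\sim\sigma}\exp\Big(\frac1\tau D_{1+\rho}(P_v^\pi\|Q^\pi)\Big)\le e^{Cs/d}.
\]
\end{proposition}

\begin{proof}
Choose $\beta\in(1,1+1/\lambda)$ so close to $1+1/\lambda$ that $\beta/(\beta-1)\le(1+\lambda)(1+\varepsilon)^{1/3}$, and take $c$ from Proposition~\ref{prop:block}. The function $b(v)=D_\beta(P_v^\pi\|Q^\pi)$ is continuous, and Jensen's inequality gives $\E_\sigma b\le Cs/d$.

We use the weak triangle inequality for R\'enyi divergences, familiar from differential privacy~\cite{Mironov}. For $\rho<\beta-1$ set $u=\rho/(\beta-1)$ and $\alpha=(1+\rho)/(1-u)$. For positive numbers $p',p,q$,
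\[
(p')^{1+\rho}q^{-\rho}=\big((p')^\alpha p^{1-\alpha}\big)^{1-u}\big(p^\beta q^{1-\beta}\big)^u,
\]
and $(1-u)(\alpha-1)=\beta u$. H\"older's inequality and data processing then give, for all $v,v'$,
\begin{equation}\label{eq:triangle}
D_{1+\rho}(P_{v'}^\pi\|Q^\pi)\le\frac{\beta}{\beta-1}\,k\,D_\alpha(P_{v'}\|P_v)+b(v).
\end{equation}
For $\alpha$ close to $1$, a Gaussian integral gives
\[
D_\alpha(P_{v'}\|P_v)=-\frac1{2(\alpha-1)}\ln\Big(1-\alpha(\alpha-1)\frac{\lambda^2}{1+\lambda}\big(1-\ip v{v'}^2\big)\Big).
\]
Now $\alpha\to1$ as $\rho\to0$, and $1-\ip v{v'}^2\le|v-v'|^2$. So, if $\rho_0$ is small enough, this divergence is at most $(1+\varepsilon)^{1/3}\lambda^2|v-v'|^2/(2(1+\lambda))$. Since $d\le(1+\varepsilon)^{1/3}(d-2)$, inequality \eqref{eq:triangle} becomes
\[
\frac1\tau D_{1+\rho}(P_{v'}^\pi\|Q^\pi)\le\min_v\Big[\frac{b(v)}\tau+\frac{d-2}2|v-v'|^2\Big].
\]
As $\tau$ is bounded below by a constant, (F4) concludes the proof.
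\end{proof}

We now chain the blocks, lowering the order of the information moment slightly at each one. Recursions on moments of likelihood ratios were used by Simchowitz, El Alaoui and Recht~\cite{SAR} for matrix-vector queries.

\begin{proposition}\label{prop:growth}
For $\varepsilon\in(0,1)$ there are $c,C$ such that every one-pass algorithm with $s$ bits satisfies, for all $i\le n$,
\[
\Phi(M_i;\rho)\le e^{Cs/d},\qquad\text{where }\rho=c\,\exp\big(-(1+\varepsilon)\lambda^2n/d\big).
\]
\end{proposition}

\begin{proof}
Take $k,\tau,\rho_0$ from Proposition~\ref{prop:exp}, applied with $\varepsilon/3$. Split the stream into blocks of $k$ samples, padding the last one with unused samples. For $t\le T=\lceil i/k\rceil$ put $\pi_t=M_{\min(tk,i)}$ and $H_t=(\pi_1,\dots,\pi_t)$. Let $L_t(v)$ be the likelihood ratio of $H_t$.

Given $H_t$, the value $\pi_{t+1}$ is a statistic of a fresh block with at most $2^s$ values. Define
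\[
\rho_{t+1}=\frac{\rho_t}{1+\tau(1+\rho_t)},
\]
and let $\Delta(v,H_t)$ be the R\'enyi divergence of order $1+\rho_{t+1}$ between the laws of that statistic under $P_v$ and under $Q$. With expectations under $\sigma\otimes Q^{H_t}$,
\[
\Phi(H_{t+1};\rho_{t+1})=\E\big[L_t^{1+\rho_{t+1}}e^{\rho_{t+1}\Delta}\big].
\]
The exponents $p=(1+\rho_t)/(1+\rho_{t+1})$ and $q=1/(\tau\rho_{t+1})$ are conjugate. Since $v$ and $H_t$ are independent under this measure, H\"older's inequality and Proposition~\ref{prop:exp} give
\[
\Phi(H_{t+1};\rho_{t+1})\le\Phi(H_t;\rho_t)^{1/p}\big(\E e^{\Delta/\tau}\big)^{1/q}\le\Phi(H_t;\rho_t)\,e^{Cs/(dq)}.
\]
We have $\Phi(H_0;\rho_0)=1$ and $1/q\le\rho_t-\rho_{t+1}$, so the exponents telescope and $\Phi(H_T;\rho_T)\le e^{Cs/d}$. Finally, $M_i$ is a function of $H_T$, and
\[
\rho_T\ge\rho_0e^{-(1+\rho_0)\tau(n/k+1)}\ge c\,e^{-(1+\varepsilon)\lambda^2n/d},
\]
because $(1+\varepsilon/3)^2\le1+\varepsilon$.
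\end{proof}

\subsection{Logarithmic Loss}

It remains to convert the information bound into statements about the two tasks. For recovery this is immediate.

\begin{theorem}\label{thm:recovery}
For $\varepsilon\in(0,1)$ there is $C$ such that the output $\widehat v$ of every one-pass algorithm with $s\ge d$ bits satisfies, for all $n$,
\[
\E\ip{\widehat v}v^2\le C\,\frac s{d^2}\,\exp\Big((1+\varepsilon)\frac{\lambda^2n}d\Big).
\]
In particular, let $s=d^{1+\gamma+o(1)}$ and $n\le z\,d\ln d/\lambda^2$ for a constant $z<1-\gamma$. Then $\E\ip{\widehat v}v^2\to0$.
\end{theorem}

\begin{proof}
Let $\mu$ be the posterior of $v$ given $M_n$. Then $\E\,\KL(\mu\|\sigma)$ is the mutual information of $v$ and $M_n$. It is at most the $\KL$ divergence of their joint law from $\sigma\otimes Q^{M_n}$, hence at most $Cs/(d\rho)$ by Proposition~\ref{prop:growth}. Inequality \eqref{eq:dv} with $B=\widehat v\widehat v^\top/4$ gives
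\[
\frac d4\,\E\ip{\widehat v}v^2\le\frac{Cs}{d\rho}+\frac{\ln2}2,
\]
which is the first claim. For the second, choose $\varepsilon$ with $(1+\varepsilon)z<1-\gamma$.
\end{proof}

For detection we show that the memory barely helps to predict the next sample. Write $P_\mu=\int P_v\,\mu(dv)$. The following estimate is proved in the Appendix.

\begin{lemma}\label{lem:predict}
If $d\mu/d\sigma\le e^D$ with $1\le D\le\sqrt d$, then $\KL(P_\mu\|Q_0)\le CD^2/d^2$.
\end{lemma}

\begin{theorem}\label{thm:detection}
Let $s=d^{1+\gamma+o(1)}$ and $n\le z\,d\ln d/\lambda^2$ for a constant $0<z<\frac12-\gamma$. Then, for every one-pass detector with $s$ bits, the sum of the two error probabilities is at least $1-o(1)$.
\end{theorem}

\begin{proof}
Choose $\varepsilon$ with $\gamma+(1+\varepsilon)z<\frac12$, and take $\rho$ and $C$ from Proposition~\ref{prop:growth}. Put
\[
D_0=\frac{Cs/d+2\ln d}\rho,\qquad D=D_0+2\ln d+1.
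\]
Then $D\le d^{1/2-\zeta}$ for some constant $\zeta>0$ and all large $d$.

Fix $i\le n$ and write $M=M_i$ and $\bar P^M=\E_\sigma P_v^M$. The posterior $\mu$ of $v$ given $M$ has density
\[
\frac{d\mu}{d\sigma}(v)=\frac{P_v^M(M)}{Q^M(M)}\cdot\frac{Q^M(M)}{\bar P^M(M)}.
\]
We apply Markov's inequality under the joint law of $(v,M)$. The $\rho$-th moment of the first factor is $\Phi(M;\rho)$, so this factor exceeds $e^{D_0}$ with probability at most $d^{-2}$. The second factor has mean $1$, so it exceeds $d^2$ with probability at most $d^{-2}$. Thus $p_M=\mu\{d\mu/d\sigma>e^{D-1}\}$ satisfies $\E p_M\le2d^{-2}$.

If $p_M\le\frac12$, conditioning $\mu$ on the complement of this set gives a law with density at most $e^D$. Moreover $\KL(P_v\|Q_0)\le C$ for all $v$. By Lemma~\ref{lem:predict} and the convexity of $\KL$,
\[
\KL(P_\mu\|Q_0)\le CD^2/d^2+Cp_M,
\]
and this bound is trivial when $p_M>\frac12$.

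Given $M_i$, the sample $x_{i+1}$ has law $P_\mu$ under the alternative and $Q_0$ under the null. Since $M_{i+1}$ is a function of $(M_i,x_{i+1})$, the chain rule gives
\[
\KL\big(\bar P^{M_{i+1}}\big\|Q_0^{M_{i+1}}\big)\le\KL\big(\bar P^{M_i}\big\|Q_0^{M_i}\big)+CD^2/d^2.
\]
The divergence at time $n$ is therefore at most $CnD^2/d^2\to0$, and Pinsker's inequality concludes.
\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:recovery} applies to every $s=o(d^2)$: a constant expected overlap requires $(1-o(1))(d/\lambda^2)\ln(d^2/s)$ samples. Its proof never uses that the memory is small inside a block, or that earlier summaries are forgotten. The bound therefore holds even for an algorithm that sees blocks of $\lfloor cd\rfloor$ samples in full and appends $s$ bits per block to a permanent record.

The two thresholds differ because the tasks stop at different points of the same exponential growth. With nearly linear memory, the overlap starts near $1/d$ and grows like $e^{\lambda^2n/d}$. Recovery needs it to become constant, while an overlap of about $d^{-1/2}$ can already be confirmed on about $d$ fresh samples.

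\section{Algorithmic Analysis}\label{sec:algorithms}

This section has two goals: \emph{i}) to show that the growth rate $\lambda^2/d$ is attained, and \emph{ii}) to turn this growth into algorithms that match the lower bounds. The ingredients are known, namely Oja's rule~\cite{Oja}, its analysis through second moments~\cite{Jain}, and the use of extra vectors to improve the initial overlap~\cite{HardtPrice}. We give the proofs because we need the exact constants. We write $O_P$ and $o_P$ for orders in probability as $d\to\infty$.

\subsection{Tracking a Subspace}

Let $r\to\infty$ with $r=o(d)$, let $\vartheta\in\{\frac12,1\}$, and put $h=1+\lambda^2/d$. Let $n_1$ be the largest integer with $h^{n_1}\le(d/r)^\vartheta$, so that
\[
n_1=(\vartheta+o(1))\,\frac d{\lambda^2}\ln\frac dr.
\]
Start from a uniformly random $d\times r$ matrix $W_0$ with orthonormal columns, and iterate
\[
W_i=A_iW_{i-1},\qquad A_i=I+\frac\lambda d\,(x_ix_i^\top-I),\qquad i\le n_1.
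\]
The algorithm runs this recursion with all entries rounded to multiples of $d^{-K}$ and clipped at $\pm d^K$ at each step, for a large constant $K$. This takes $O(dr\ln d)$ bits. Let $\Pi$ be the projector on an $r$-dimensional subspace that contains the columns of the final stored matrix.

\begin{proposition}\label{prop:subspace}
Under $P_v$, uniformly in $v$, we have $(r/d)^{1-\vartheta}/|\Pi v|^2=O_P(1)$.
\end{proposition}

\begin{proof}
We first ignore rounding. The quantity $m=|W_0^\top v|^2$ equals $(1+o_P(1))r/d$, so we may condition on a matrix $W_0$ with $r/(2d)\le m\le2r/d$. Put
\[
u_i=W_iW_0^\top v/\sqrt m,\qquad a_i=\ip{u_i}v,\qquad N_i=|u_i|^2,
\]
so that $a_0=\sqrt m$ and $N_0=1$. For $x\sim\mathcal N(0,\Sigma)$ we have $\E[xx^\top xx^\top]=\mathrm{tr}(\Sigma)\Sigma+2\Sigma^2$. Hence, conditionally on the past,
\[
\E a_{i+1}=ha_i,\qquad\mathrm{var}(a_{i+1})\le\frac{CN_i}{d^2},\qquad\E N_{i+1}\le\Big(h+\frac C{d^2}\Big)N_i+\frac{Ca_i^2}d.
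\]
Suppose that $\E a_j^2\le2mh^{2j}$ for all $j<i$, where $i\le n_1$. Since $n_1=O(d\ln d)$ and $mh^{n_1}\le2$, the third relation gives, for $j\le i$,
\[
\frac{\E N_j}{h^j}\le2\Big(1+\frac{2Cm}d\sum_{l<j}h^l\Big)\le C'.
\]
The first two relations show that $a_i/h^i$ is a martingale with
\[
\mathrm{var}(a_i/h^i)\le\frac{CC'}{d^2}\sum_{j\ge0}h^{-j}\le\frac{C''}d=o(m).
\]
So $\E a_i^2\le2mh^{2i}$, and by induction these bounds hold up to $n_1$. Consequently $a_{n_1}=(1+o_P(1))\sqrt m\,h^{n_1}$ and $N_{n_1}=O_P(h^{n_1})$.

We now account for rounding. The error made at step $i$ has Frobenius norm at most $d^{1-K}$ and is independent of the later samples. For a fixed vector $e$ and $i<j\le n_1$, the third relation gives $\E|A_j\cdots A_{i+1}e|^2\le d^C|e|^2$. Hence, for large $K$, the accumulated error is $o_P(1)$, and by Markov's inequality clipping occurs with probability $o(1)$. The range of $\Pi$ thus contains a vector within $o_P(1)$ of $u_{n_1}$. As $\sqrt m\,h^{n_1}\ge\frac12$, we conclude that
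\[
|\Pi v|^{-2}\le(1+o_P(1))\,N_{n_1}/a_{n_1}^2=O_P\big(1/(mh^{n_1})\big),
\]
which is the claim.
\end{proof}

\subsection{Detection and Recovery}

Both tasks can be completed from $\Pi$ with $o(d\ln d)$ further samples.

\begin{theorem}\label{thm:upper}
Let $\gamma\in[0,1)$, let $s=d^{1+\gamma+o(1)}$ with $s\ge d\ln^2d$, and let $n\ge z\,d\ln d/\lambda^2$ for a constant $z$. There are one-pass algorithms with $s$ bits such that, uniformly in $v$:
\begin{itemize}
\item[i)] if $z>(1-\gamma)/2$, both error probabilities of detection tend to $0$;
\item[ii)] if $z>1-\gamma$, then $\ip{\widehat v}v^2\to1$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Take $r=\lfloor s/(Cd\ln d)\rfloor$ with $C$ large, so that $r\to\infty$ and $r=d^{\gamma+o(1)}$. Put $k=\lceil d\sqrt{\ln d}\,\rceil$. Each average below is over $k$ fresh samples. It is accumulated with $O(\ln d)$ bits per entry, which makes rounding negligible.

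\emph{i}) Compute $\Pi$ with $\vartheta=\frac12$, and let $S$ be the average of $x^\top(\Pi-\frac rdI)x$. Given $\Pi$, its mean is $0$ under $Q_0$ and $\lambda(|\Pi v|^2-r/d)$ under $P_v$. In both cases its standard deviation is at most $C\sqrt{r/k}\le C\sqrt{r/d}\,(\ln d)^{-1/4}$. By Proposition~\ref{prop:subspace} and Chebyshev's inequality, the test $S>\sqrt{r/d}\,(\ln d)^{-1/8}$ has vanishing errors.

\emph{ii}) Compute $\Pi$ with $\vartheta=1$. Form the average of $\Pi xx^\top\Pi$, stored as an $r\times r$ matrix, and let $u$ be its top unit eigenvector. By (F1) this average is within $O_P(\sqrt{r/k})=o_P(1)$ of $\Pi+\lambda\Pi vv^\top\Pi$ in operator norm. Hence $\ip uv^2\ge|\Pi v|^2-o_P(1)$, and so $\ip uv^{-2}=O_P(1)$.

Finally, let $y$ be the average of $(xx^\top-I)u$. Given $u$, we have $\E y=\lambda\ip uv\,v$ and $\E|y-\E y|^2\le Cd/k\to0$. The estimate $\widehat v=y/|y|$ therefore has overlap tending to $1$.
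\end{proof}

\section{Conclusions}

The logarithmic factor in the sample complexity of streaming PCA is forced by limited memory. For every fixed $\lambda>0$ and $\gamma\in[0,1)$, recovery with $d^{1+\gamma+o(1)}$ bits has its threshold at $(1-\gamma)\,d\ln d/\lambda^2$ samples, and no update rule improves on Oja's at leading order. With nearly linear memory, detection has its threshold at $\frac12\,d\ln d/\lambda^2$ samples.

We have not determined the detection threshold for $0<\gamma<1$. Theorems~\ref{thm:detection} and~\ref{thm:upper} place its constant between $\max(\frac12-\gamma,0)$ and $(1-\gamma)/2$, and we conjecture that the upper value is correct.

\section*{Appendix: Predicting One Sample from a Diffuse Posterior}

We prove Lemma~\ref{lem:predict}. A sample from $P_\mu$ can be written as $\sqrt\lambda\,gv+\xi$, with independent $g\sim\mathcal N(0,1)$, $v\sim\mu$ and $\xi\sim Q$. Let $\widetilde P$ be its law given $g^2\le R$, where $R=10\ln d$. Since $\KL(\mathcal N(\sqrt\lambda gv,I)\|Q_0)\le C(1+g^2)$, convexity gives
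\[
\KL(P_\mu\|Q_0)\le\KL(\widetilde P\|Q_0)+O(d^{-4})\le\chi^2(\widetilde P\|Q_0)+O(d^{-4}).
\]
Let $g,g'$ be independent copies of the truncated variable, let $v,v'\sim\mu$ be independent, and put $u=\ip v{v'}$ and $\eta=\lambda/d$. A Gaussian integral yields
\[
1+\chi^2(\widetilde P\|Q_0)=\Big(1+\frac{\eta^2}{1+2\eta}\Big)^{d/2}\,\E\Big[w(g)\,w(g')\cosh\Big(\frac{1+\eta}{1+2\eta}\,\lambda gg'u\Big)\Big],
\]
where $w(g)=\exp\big(-\lambda\eta g^2/(2+4\eta)\big)\le1$. We have $\E w(g)=1-\lambda^2/(2d)+O(d^{-2})$, $\E g^2\le1$ and $\E g^4\le3$. Using $\cosh t\le1+t^2/2+t^4e^{|t|}$, we obtain
\begin{equation}\label{eq:chi}
1+\chi^2(\widetilde P\|Q_0)\le e^{\lambda^2/(2d)}\Big(1-\frac{\lambda^2}d+\frac{\lambda^2}2\E u^2+9\lambda^4\,\E\big[u^4e^{\lambda R|u|}\big]+O(d^{-2})\Big).
\end{equation}

For the second moment, note that $\E u^2=1/d+\|\E_\mu vv^\top-I/d\|_F^2$. Let $B$ be symmetric and traceless with $\|B\|_F=1$, and let $b_j$ be its eigenvalues. Then
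\[
\ln\E e^{\xi^\top B\xi/4}=\sum_j\Big(-\frac12\ln\Big(1-\frac{b_j}2\Big)-\frac{b_j}4\Big)\le\frac18.
\]
Since $\KL(\mu\|\sigma)\le D$, inequality \eqref{eq:dv} gives $\E_\mu[v^\top Bv]\le5D/d$. Maximizing over $B$ yields $\E u^2\le1/d+25D^2/d^2$.

For the fourth moment, the density bound and (F1) give $\Pr\big(du^2>2(D+1+t)\big)\le e^{-t}$ for $t\ge0$. Thus $u^2$ is stochastically dominated by $2(D+1+Y)/d$, with $Y$ standard exponential. As $D\le\sqrt d$, for large $d$ we have $\lambda R\sqrt{2(D+1+Y)/d}\le1+Y/2$. Hence $\E[u^4e^{\lambda R|u|}]\le CD^2/d^2$.

Substituting both bounds in \eqref{eq:chi} gives
\[
1+\chi^2(\widetilde P\|Q_0)\le e^{\lambda^2/(2d)}\Big(1-\frac{\lambda^2}{2d}+\frac{CD^2}{d^2}\Big)\le1+\frac{C'D^2}{d^2},
\]
which proves the lemma.\qed

\end{document}
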